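# Dependence of the Limiting Multiplier on the Penalty Factor in the Method of Hestenes and Powell

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a convex program has many Kuhn–Tucker vectors, the multiplier method selects one of them. We determine how the selection depends on the penalty factor $r$, the minimizations being exact. If a fixed $r$ is multiplied by $1+\varepsilon$, the largest possible displacement of the limit is asymptotic to $d\,\varepsilon\sqrt{\tfrac12\log(1/\varepsilon)}$, where $d$ is the initial distance to the Kuhn–Tucker set. If the factor grows geometrically during the run, the largest displacement has the order $d\sqrt\varepsilon$. Both worst cases are taken over any number of constraints. For a single problem, the limit is a Lipschitz function of $\log r$. On a compact range of $r$, every nonnegative Lipschitz curve arises, once a constant coordinate is adjoined. For a linear program with rational data and starting point, the limit equals $y^*+r\psi(1/r)$ for all small $r$, with $\psi$ periodic. It can trace a curve of infinite length with only two constraints.

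## 1. Introduction

The multiplier method of Hestenes (Ref. 1) and Powell (Ref. 2) was carried over to inequality constraints by Rockafellar (Ref. 3). For the problem of minimizing $f_0(x)$ subject to $f_i(x)\le0$, $i=1,\dots,m$, it uses the function

$$L_r(x,y)=f_0(x)+\frac1{4r}\sum_{i=1}^m\big[\theta(y_i+2rf_i(x))^2-y_i^2\big],\qquad \theta(t)=\max\{t,0\}.$$

Each cycle minimizes $L_r(\cdot,y)$ and replaces $y_i$ by $\theta(y_i+2rf_i(x))$. It is proved in Ref. 3 that, for a convex problem having a Kuhn–Tucker vector, the multipliers converge for every fixed $r>0$. It is also remarked there that the limit may vary with the starting vector $y^0$.

The dependence on $y^0$ is nonexpansive. But the same theorem also attaches to each $y^0$ a whole curve $r\mapsto\bar y(r)$ of Kuhn–Tucker vectors, and we ask what this curve can be. The question matters when multipliers are read as prices. With $y^0=0$, changing the unit in which $f_0$ is measured amounts to changing $r$. The curve therefore shows how the computed prices depend on an arbitrary choice of units.

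Later work has treated variable penalty factors (Ref. 4), rates of convergence in the presence of multiple solutions (Ref. 5), and infeasible problems (Ref. 6). We know of no study of $\bar y(r)$. The closest results concern proximal sequences, of which the multipliers are an instance. Kobayashi's inequality (Ref. 7) compares sequences with different steps, but its bound grows with the number of cycles. The error estimate of Nochetto, Savaré, and Verdi (Ref. 8) is uniform in time. It bounds $|\bar y(r)-\bar y(s)|$ by a multiple of $r+s$, which does not vanish as $s\to r$. The length bound of Daniilidis *et al.* (Ref. 9) readily implies a Lipschitz estimate, with a constant depending on $m$. For smooth gradient descent, the effect of the step has been studied through expansions in its powers (Ref. 10).

In Section 2, we find the modulus of continuity that holds independently of $m$, including its asymptotic constant. We also show that it deteriorates to a square root when the factor is increased geometrically. The upper bounds rest on Ref. 8 and on estimates of the type given by Güler (Ref. 11); a square root of a logarithm also appears in path-length bounds for quadratic gradient descent (Ref. 12). The main work lies in the matching examples, which use convex interpolation in the manner of Ref. 13. Section 3 identifies the curves $\bar y(r)$ on compact intervals. Section 4 gives their exact form near $r=0$ in linear programming.

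## 2. Continuity Theorem

Let $f_0,\dots,f_m$ be finite convex functions on a convex subset $X$ of a real vector space. Problem (P) is

$$\text{minimize } f_0(x)\ \text{ subject to } x\in X,\quad f_i(x)\le0,\quad i=1,\dots,m.$$

Denote its value by $\mu$. Put $g_0(y)=\inf_X\{f_0+\sum y_if_i\}$ for $y\ge0$, and $g_0(y)=-\infty$ otherwise. We assume throughout that $\mu$ is finite and that the set $Y=\{y\mid g_0(y)=\mu\}$ of Kuhn–Tucker vectors is nonempty. Then $F=\mu-g_0$ is closed, convex, and nonnegative, with zero set $Y$. According to Ref. 3, an exact cycle applies the nonexpansive mapping

$$M_c(y)=\arg\min_w\{F(w)+|w-y|^2/2c\},\qquad c=2r.$$

**Algorithm.** Given $y^0\in R^m$ and a *schedule* $0<r_1\le r_2\le\cdots$, set $c_k=2r_k$ and $y^k=M_{c_k}(y^{k-1})$. Equivalently,

$$s^k:=y^{k-1}-y^k=c_kv^k,\qquad v^k\in\partial F(y^k).\tag{1}$$

The sequence converges to a point of $Y$ (Refs. 3–4). We call this point $\bar y(r)$ when $r_k\equiv r$. Put $d=\operatorname{dist}(y^0,Y)$.

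For a given schedule, let $\bar y$ and $\bar z$ be the limits obtained from the same $y^0$ with the factors $r_k$ and $(1+\varepsilon)r_k$. Define

$$\Omega(\varepsilon)=\sup|\bar z-\bar y|/d,$$

the supremum being over all $m$, all problems (P), and all $y^0\notin Y$.

**Theorem 2.1.** (a) If $r_k\equiv r$, then

$$\Omega(\varepsilon)\le\varepsilon\Big(\sqrt{\tfrac12\log(1/\varepsilon)}+3\Big),\qquad 0<\varepsilon\le1,\tag{2}$$

$$\lim_{\varepsilon\to0}\ \Omega(\varepsilon)\Big/\Big(\varepsilon\sqrt{\tfrac12\log(1/\varepsilon)}\Big)=1.\tag{3}$$

(b) For every schedule, $\Omega(\varepsilon)\le\sqrt\varepsilon$. If $r_k=rb^k$ with $b>1$, there is a $\kappa_b>0$ such that $\Omega(\varepsilon)\ge\kappa_b\sqrt\varepsilon$ for all small $\varepsilon$.

The lower bounds remain true if (P) is restricted to linear programs in which $X$ is a simplex.

In the examples, $m$ grows as $\varepsilon\to0$; Theorem 3.1 shows that it must. If the minimizations at fixed $r$ are only accurate to within $\alpha_k$, each update is in error by at most $2\sqrt{r\alpha_k}$ [Ref. 3, Eqs. (25)–(26)]. When these errors are summable, the limit lies within their sum of $\bar y(r)$.

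The proof uses the trajectories of

$$u'(t)\in-\partial F(u(t)).\tag{4}$$

One such trajectory issues from each point $y$ at which $\partial F(y)\ne\emptyset$. It depends nonexpansively on $y$ (Ref. 14, Theorem 3.1) and converges to a point $\Pi(y)\in Y$ (Ref. 15). The first lemma collects known estimates (Refs. 8, 11, 14), valid for any closed convex $F$ with minimum $0$.

**Lemma 2.1.** For every schedule, $|y^k-\hat y|$ is nonincreasing for each $\hat y\in Y$, and

$$2\sum_kc_kF(y^k)\le d^2.\tag{5}$$

Suppose that $c_k\equiv c$. Then

$$\sum_k(2k-1)|s^k|^2\le d^2,\qquad |s^K|\le d/K.\tag{6}$$

If $z^k$ is generated from $y^0$ with the step $(1+\varepsilon)c$, then

$$|z^K-y^K|\le\varepsilon\sum_{k\le K}|s^k|.\tag{7}$$

If $v^0\in\partial F(y^0)$ and $u(0)=y^0$, then

$$|y^k-u(kc)|\le c|v^0|/\sqrt2\qquad\text{for all }k.\tag{8}$$

**Proof.** From (1),

$$|y^{k-1}-\hat y|^2-|y^k-\hat y|^2\ge2c_kF(y^k)+|s^k|^2,$$

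which gives the first assertion and (5). For constant $c$, we also have $F(y^{k-1})-F(y^k)\ge|s^k|^2/c$. Thus $|y^k-\hat y|^2+2kcF(y^k)$ falls by at least $(2k-1)|s^k|^2$ at step $k$. Monotonicity of $\partial F$ makes $|s^k|$ nonincreasing, and (6) follows. Next, $y^k=M_{(1+\varepsilon)c}(y^{k-1}+\varepsilon s^k)$, so nonexpansiveness gives (7).

Finally, put $U(t)=y^k+(kc-t)v^k$ on $[(k-1)c,kc]$. The subgradient inequalities and the convexity of $F$ give, almost everywhere,

$$\begin{aligned}\tfrac12\tfrac{d}{dt}|U-u|^2&\le F(U)-F(y^k)-(kc-t)|v^k|^2\\&\le(kc-t)(v^{k-1}-v^k)\cdot v^k\le\tfrac12(kc-t)(|v^{k-1}|^2-|v^k|^2).\end{aligned}$$

Integration yields (8). ∎

Our examples will be specified through $F$. Suppose that $F$ is, on $R^m_+$, the maximum of a compact family of affine functions $-x_0-\sum x_iy_i$, and that its minimum there is $0$. Take for $X$ the convex hull of the vectors $(x_0,\dots,x_m)$, and let $f_i(x)=x_i$. Then $g_0=-F$ on $R^m_+$, and $\mu=0$ by the minimax theorem. For a finite family, the weights of the convex combination may serve as the variables, giving a linear program over a simplex.

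The next lemma fits one such $F$ to two prescribed runs.

**Lemma 2.2.** Let $K\ge2$, and let nonzero vectors $s^1,\dots,s^K\in R^m$ and numbers $\phi_1,\dots,\phi_K$ be given, with $\phi_K=0$. Define $y^k$ and $v^k$ by the equalities in (1), and put

$$S_{jk}=\phi_j-\phi_k-v^k\cdot(y^j-y^k).$$

Let $\delta^0=0,\delta^1,\dots,\delta^{K-1}$ be such that $h^k=\delta^{k-1}-\varepsilon s^k-\delta^k$ is orthogonal to $\delta^k$ for $1\le k<K$, and

$$-|s^K|^2\le\delta^{K-1}\cdot s^K\le0.\tag{9}$$

Let $\delta^K$ be the component of $\delta^{K-1}$ orthogonal to $s^K$, and put $h^K=0$. Suppose that, for all distinct $j,k\in\{1,\dots,K\}$,

$$|(v^j-v^k)\cdot\delta^j|+c_k^{-1}\big(|h^k\cdot(y^j-y^k)|+|h^k\cdot\delta^j|\big)\le S_{jk}.\tag{10}$$

Then some linear program over a simplex, with a suitable $y^0$, has $\bar z-\bar y=\delta^K$ and $d\le|s^1+\dots+s^K|$.

**Proof.** Put $z^k=y^k+\delta^k$ and $c_k'=(1+\varepsilon)c_k$. Choose $y^0$ so that all $y^k,z^k$ are nonnegative. Define

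$$a_k(y)=\phi_k+v^k\cdot(y-y^k)+\theta(h^k\cdot(y-y^k))/c_k',\qquad A=\max_ka_k,\qquad F=\theta(A).$$

The argument of $\theta$ in $a_j$ vanishes at both $y^j$ and $z^j$. By (10), $A=a_j$ at these two points. Hence $v^j\in\partial A(y^j)$ and, for $j<K$,

$$(z^{j-1}-z^j)/c_j'=v^j+h^j/c_j'\in\partial A(z^j).$$

In particular, $A$ is nonincreasing along $y^1,\dots,y^K$ and along $z^1,\dots,z^{K-1}$. We have $A(y^K)=A(z^K)=0$, while (9) gives

$$A(z^{K-1})\ge a_K(z^{K-1})=v^K\cdot(s^K+\delta^{K-1})\ge0.$$

Thus $F=A$ at all these points, and the subgradients just found belong to $\partial F$.

By (9) again, $z^{K-1}-z^K=\beta s^K$ with $0\le\beta\le1$. Since $\partial F(z^K)$ contains $0$ and $v^K$, it contains $\beta s^K/c_K'$. The two sequences are therefore runs of the algorithm, and they stop at the minimizers $y^K$ and $z^K$. ∎

With $\Delta_i=\phi_{i-1}-\phi_i$, we have

$$S_{jk}=\sum_{i=j+1}^k(\Delta_i-v^k\cdot s^i)\quad(j<k),\qquad S_{jk}=\sum_{i=k+1}^j(v^k\cdot s^i-\Delta_i)\quad(j>k).\tag{11}$$

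A common factor in the $c_k$ is immaterial, since it can be absorbed into the $\phi_k$.

**Proof of Theorem 2.1(a).** Apply (8) from the $K$th cycle onward. By (6), both $|\bar y-\Pi(y^K)|$ and $|\bar z-\Pi(z^K)|$ are at most $d/(\sqrt2K)$. Since $\Pi$ is nonexpansive, (7), (6), and the Schwarz inequality give

$$\frac{|\bar z-\bar y|}d\le\varepsilon\Big(\sum_{k\le K}\frac1{2k-1}\Big)^{1/2}+\frac{\sqrt2}K\le\varepsilon\big(1+\tfrac12\log K\big)^{1/2}+\frac{\sqrt2}K.$$

The choice $K=\lceil1/\varepsilon\rceil\le2/\varepsilon$ proves (2).

For (3), we construct a path that turns slowly enough for the faster run to keep nearly all the lead it gains. Take $c_k=1$, fix an integer $p\ge2$, and put

$$\Lambda=\log(1/\varepsilon),\qquad K=\lfloor1/(\varepsilon\Lambda^2)\rfloor,\qquad J=\lfloor1/(\varepsilon\Lambda^3)\rfloor.$$

Constants in $O(\cdot)$ may depend on $p$, and $\varepsilon$ is taken small.

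The function $p\exp(-|t|)-\exp(-p|t|)$ has the positive Fourier transform $2p[(1+\xi^2)^{-1}-(p^2+\xi^2)^{-1}]$, so it is positive definite. Evaluating it at $t=\log i-\log k$, we obtain unit vectors $e^1,\dots,e^K\in R^K$ with

$$e^k\cdot e^i=(pq-q^p)/(p-1),\qquad q=k/i\le1.$$

These products lie in $(0,2q]$. Taylor's formula gives

$$1-e^{k-1}\cdot e^k\le p/(2k^2),\qquad|e^k-e^{k-1}|\le\sqrt p/k.\tag{12}$$

Take $s^k=v^k=e^k/k$. For $k\le i$, we have $s^k\cdot s^i=i^{-2}[1+(1-q^{p-1})/(p-1)]$, so that

$$\frac1{i^2}+\frac{i-k}{pi^3}\le s^k\cdot s^i\le\frac p{(p-1)i^2}.\tag{13}$$

Let $\Delta_i=i^{-2}+1/(2pi^3)$. The terms of the first sum in (11) are at least $1/(2pi^3)$. Those of the second are at least $(i-k)/(2pi^3)$. Since $k(i-k)\ge i/2$ for $k<i$, it follows that

$$S_{jk}\ge\frac{T_{jk}}{4pK},\qquad T_{jk}=\sum_{\min\{j,k\}<i\le\max\{j,k\}}\frac1{i\min\{i,k\}}.\tag{14}$$

For $k\le J$, let $\delta^k$ be the projection of $\delta^{k-1}-\varepsilon s^k$ on the line spanned by $e^k$. For $J<k<K$, let $\delta^k=\delta^{k-1}-\varepsilon s^k$. Then $h^k\cdot\delta^k=0$ and, by (12),

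$$|\delta^k|\le D:=\varepsilon(1+\Lambda),\qquad|h^k|\le D\sqrt p/k.$$

Also, $|s^i-s^{i-1}|\le(\sqrt p+2)/i^2$. Consequently,

$$|v^j-v^k|\le(\sqrt p+2)T_{jk},\qquad|y^j-y^k|/k\le T_{jk},\qquad1/k\le KT_{jk}.$$

The left side of (10) is thus at most $D(2\sqrt p+2+\sqrt p\,DK)T_{jk}$. Because $DK\to0$, (14) shows that (10) holds for small $\varepsilon$.

For $k\le J$, write $\delta^k=-\varepsilon\ell_ke^k$. Then $\ell_1=1$ and $\ell_k=(e^{k-1}\cdot e^k)\ell_{k-1}+1/k$. Hence $0\le\ell_k\le1+\log k$, and (12) gives $\ell_J\ge\log J-O(1)$. Now

$$\delta^{K-1}=-\varepsilon\Big(\ell_Je^J+\sum_{J<k<K}e^k/k\Big).$$

Taking products with $e^J$ and $e^K$, we find

$$|\delta^{K-1}|\ge\varepsilon\ell_J,\qquad0\le-\delta^{K-1}\cdot e^K\le\varepsilon(2\ell_JJ/K+2)=O(\varepsilon).$$

Since $\varepsilon K\to0$, condition (9) holds. Moreover, $|\delta^K|\ge\varepsilon\Lambda(1-o(1))$. On the other hand, (13) yields

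$$\Big|\sum_ks^k\Big|^2\le\frac p{p-1}\sum_{i\le K}\frac{2i-1}{i^2}\le\frac{2p}{p-1}(1+\Lambda).$$

By Lemma 2.2, the lower limit of the quotient in (3) is at least $\sqrt{1-1/p}$. As $p$ is arbitrary, (3) follows. ∎

**Proof of Theorem 2.1(b).** Put $\delta^k=z^k-y^k$. The subgradient inequalities at $y^k$ and $z^k$ give

$$|\delta^k|^2-|\delta^{k-1}|^2\le2\delta^k\cdot(\delta^k-\delta^{k-1})\le2\varepsilon c_k[F(y^k)-F(z^k)]\le2\varepsilon c_kF(y^k).$$

Summing and using (5), we get $\Omega(\varepsilon)\le\sqrt\varepsilon$.

In the example, the path turns sharply at every cycle, and the lead is spread over many consecutive directions. Take $c_k=b^k$, $W=\lfloor\lambda/\varepsilon\rfloor$, and $K=W^2$, where $\lambda\in(0,1)$ will be fixed below. Constants in $O(\cdot)$ now depend only on $b$.

Choose unit vectors $e^i$, $-W\le i\le K+W$, with the positive-definite Gram matrix $e^i\cdot e^j=b^{-|i-j|/2}$. They are linearly independent. For $x=\sum x_ie^i$, write $\|x\|_1=\sum|x_i|$ and $\|x\|_\infty=\max|x_i|$. With $C=\sum_{i\in\mathbb Z}b^{-|i|/2}$,

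$$|x\cdot x'|\le C\|x\|_1\|x'\|_\infty.\tag{15}$$

Take $s^k=e^k$ and $\Delta_i=b^{1/4-i}$. The product $v^k\cdot s^i$ is at most $b^{-i}$ for $k\ge i$, and at least $b^{1/2-i}$ for $k<i$. Every term in (11) is therefore at least $(b^{1/4}-1)b^{-i}$, and

$$S_{jk}\ge(b^{1/4}-1)\,b^{-1-\min\{j,k\}}.\tag{16}$$

Put $w^k=\sum_i\theta(1-|i-k|/W)e^i$ for $0\le k\le K$. Then

$$\|w^k\|_\infty=1,\quad\|w^k\|_1=W,\quad\|w^k-w^{k-1}\|_\infty=1/W,\quad\|w^k-w^{k-1}\|_1=2.$$

The numbers $\omega=|w^k|^2$, $\eta=|w^k-w^{k-1}|^2/(2\omega)$, and $\nu=e^k\cdot w^k/\omega$ do not depend on $k$. By (15) and the positivity of the Gram entries,

$$W/2\le\omega\le CW,\qquad\eta\le\min\{1,2C/W^2\},\qquad1/(CW)\le\nu\le2C/W.$$

For $k<K$, let $\delta^k$ be the projection of $\delta^{k-1}-\varepsilon e^k$ on the line spanned by $w^k$. Then $h^k\cdot\delta^k=0$ and $\delta^k=-\ell_kw^k$, where $\ell_0=0$ and $\ell_k=(1-\eta)\ell_{k-1}+\varepsilon\nu$. It follows that

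$$\ell_k-\ell_{k-1}=\varepsilon\nu(1-\eta)^{k-1},\qquad0\le\ell_k\le2C\varepsilon W.\tag{17}$$

Since

$$h^k=(\ell_k-\ell_{k-1})w^k+\ell_{k-1}(w^k-w^{k-1})-\varepsilon e^k\qquad(k<K),$$

we have $\|h^k\|_1=O(\lambda)$. Likewise $\|\delta^j\|_\infty=O(\lambda)$, and (15) extends this to $j=K$. Also, $\|y^j-y^k\|_\infty=1$. By (15), the left side of (10) is $O(\lambda)b^{-\min\{j,k\}}$, and $0\le-\delta^{K-1}\cdot e^K=O(\lambda)$. In view of (16), we can fix $\lambda$, depending only on $b$, so that (9) and (10) hold.

As $\varepsilon\to0$, the number $(1-\eta)^K$ stays bounded away from zero. By (17), so does $\ell_{K-1}$. Finally,

$$|\delta^K|\ge\ell_{K-1}\big(\sqrt{W/2}-C\big),\qquad\Big|\sum_ks^k\Big|\le\sqrt C\,W.$$

Lemma 2.2 bounds $\Omega(\varepsilon)$ below by a positive multiple of $W^{-1/2}$, and hence of $\sqrt\varepsilon$. ∎

## 3. Realization Theorem

From now on, the factor is constant during each run. If $m=1$, then $M_c(y)$ lies between $y$ and the nearest point of $Y$, so $\bar y(r)$ does not depend on $r$. With more constraints, Lipschitz continuity is essentially the only restriction on a compact range of $r$.

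**Theorem 3.1.** (a) There is a constant $C_m$, depending only on $m$, such that

$$|\bar y(r)-\bar y(s)|\le C_m\,d\,|\log(r/s)|\qquad\text{for all }r,s>0.$$

(b) Let $I$ be a compact interval of positive numbers, and let $\gamma:I\to R^n_+$ be Lipschitz. There exist $D>0$ and a problem (P) with $n+1$ constraints, satisfying the Slater condition, such that, from $y^0=0$,

$$\bar y(r)=(D,\gamma(r))\qquad\text{for all }r\in I.$$

Thus, already for $m=2$, a multiplier may fail to be monotone in $r$ on every subinterval of $I$.

Part (a) is a short consequence of Ref. 9. A curve $U$ is *self-contracted* if, for each $T$, the distance $|U(t)-U(T)|$ is nonincreasing for $t\le T$. The theorem of Ref. 9 bounds the length of such a curve in $R^m$ by its diameter times a constant depending on $m$.

**Proof of Theorem 3.1.** (a) As observed in Ref. 9, the polygon through the $y^k$ is self-contracted. Indeed, any point $w$ of it beyond $y^k$ has $F(w)\le F(y^k)$, whence $s^k\cdot(w-y^k)\le0$. Its diameter is at most $2d$ by Lemma 2.1. Therefore $\sum|s^k|\le C_md$, and (7) gives $|\bar y((1+\varepsilon)r)-\bar y(r)|\le\varepsilon C_md$. Subdividing the interval between $r$ and $s$ ever more finely proves (a).

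(b) Regard $\gamma$ as a function of $c=2r\in[c_-,c_+]$. Put

$$a=1/(2c_+),\qquad b=2c_+/c_-^2,\qquad\tau(c)=(1-ac)/(1+bc).$$

On this interval, $\tau$ and $-\tau'$ are bounded below by positive constants, and

$$1-\tau=c(a+b\tau),\qquad\tau\le ac.$$

Define

$$y(c)=(D(1-\tau),\gamma),\qquad v(c)=-y(c)/c=(-D(a+b\tau),-\gamma/c),$$

$$\phi(c)=D^2(a\tau+b\tau^2/2)-\int_{c_-}^c\gamma(t)\cdot\gamma'(t)\,dt/t,\qquad A_c(y)=\phi(c)+v(c)\cdot(y-y(c)).$$

Then $\phi'=v\cdot y'$ almost everywhere. As $D\to\infty$, we have $v'(s)\cdot y'(t)=D^2b\,\tau'(s)\tau'(t)+O(1)$, uniformly for almost all $s,t$. For large $D$ and all $c,\tilde c$ in the interval, it follows that

$$\phi(\tilde c)-A_c(y(\tilde c))=\int_c^{\tilde c}\!\int_c^tv'(s)\cdot y'(t)\,ds\,dt\ge0.$$

For large $D$, we also have

$$\phi(c)\ge aD^2\tau(c),\qquad A_c(D,\gamma(\tilde c))=-D^2b\,\tau(c)^2/2+O(1)\le0.$$

Fix such a $D$. Let $H$ exceed the sum of the coordinates of every point $(D,\gamma(c))$, and set

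$$F(y)=\max\Big\{0,\ aD(D-y_1),\ \sum_iy_i-H,\ \max_cA_c(y)\Big\},\qquad y\ge0.$$

The inequalities above show that $F(y(c))=A_c(y(c))$ and $F(D,\gamma(c))=0$. Hence $F$ defines a problem (P) as in Section 2, and the third term supplies a Slater point.

Since $v(c)\in\partial F(y(c))$, the first cycle leads from $0$ to $y(c)$. The set $\partial F(D,\gamma(c))$ contains $0$ and $(-aD,0)$, and therefore also $(-D\tau/c,0)$. The second cycle thus ends at the Kuhn–Tucker vector $(D,\gamma(c))$. ∎

## 4. Periodicity Theorem

For linear programs, the behavior near $r=0$ is much more rigid. We write $\{t\}$ for the fractional part of $t$.

**Theorem 4.1.** Let $X$ be a polyhedron in $R^n$, let the $f_i$ be affine, and fix $y^0\in R^m$. There exist $y^*\in Y$, positive numbers $t_1,\dots,t_N$ with $N\ge0$, and a continuous piecewise-affine mapping $\Psi:[0,1]^N\to R^m$ such that, for all sufficiently small $c=2r$,

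$$\bar y(r)=y^*+c\,\Psi(\{t_1/c\},\dots,\{t_N/c\}).\tag{18}$$

If the data and $y^0$ are rational, then, for all sufficiently small $r$,

$$\bar y(r)=y^*+r\,\psi(1/r),\tag{19}$$

where $\psi$ is continuous, piecewise affine, and periodic. In that case, either $\bar y$ is affine near $0$, or it has infinite length on every interval $(0,r_0)$.

The second alternative occurs in very small problems. Let $X$ be the unit simplex in $R^4$, and take

$$f_0=4x_2+18x_3+26x_4,\qquad f_1=3x_1+2x_2-x_4,\qquad f_2=x_1-x_4.$$

The Slater condition holds, and

$$g_0(y)=\min\{3y_1+y_2,\ 2y_1+4,\ 18,\ 26-y_1-y_2\},\qquad y\ge0.$$

Start from $y^0=0$ with $c\le1$, and put $\sigma=\{1/c\}$. Condition (1) shows that the first $\lfloor1/c\rfloor$ cycles each add $c(3,1)$. The next adds $c(2,0)+c\,\theta(2\sigma-1)(1,1)$. Thereafter only $y_1$ moves, and it stops at $7$. Thus

$$\bar y(r)=\big(7,\ 1-\operatorname{dist}(1,2r\mathbb Z)\big),\qquad0<r\le\tfrac12.$$

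The second multiplier has unbounded variation and no first-order expansion at $r=0$.

**Proof of Theorem 4.1.** The function $F$ is polyhedral (Ref. 16, Section 19). Write it as a maximum of finitely many affine functions, restricted by finitely many linear inequalities.

For each choice of active functions and inequalities, the relation $y^0-y\in c\,\partial F(y)$ is polyhedral in $(c,y)$. Hence, for small $c$,

$$M_c(y^0)=p^0+c\,\zeta,\tag{20}$$

with $p^0\in\operatorname{dom}F$ and $\zeta$ independent of $c$.

Let $u$ solve (4) with $u(0)=p^0$, and let $w(t)$ be the least-norm element of $\partial F(u(t))$. By Ref. 14, Theorems 3.1–3.2, the right derivative of $u$ is $-w$, the function $w$ is right-continuous, $|w|$ is nonincreasing, and $F(u)$ decreases at the rate $|w|^2$. Here $w$ takes only finitely many values. If $|w|$ is constant on $[s,t)$, then

$$(t-s)|w(s)|^2=F(u(s))-F(u(t))\le\int_s^tw(s)\cdot w(t')\,dt',$$

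so $w$ itself is constant there. Since $u$ converges, there are times $0=t_0<t_1<\dots<t_N$ such that $w=w^i$ on $[t_{i-1},t_i)$ and $w=w^{N+1}=0$ from $t_N$ on. Put $p^i=u(t_i)$ and $y^*=p^N$.

We follow the scaled deviations

$$\xi^k=(y^k-u(kc))/c.$$

By (20), the first iterates from $y^0$ and from $p^0$ differ by $O(c)$. Nonexpansiveness and (8) then give $|\xi^k|\le R$ for all $k\ge1$, with $R$ independent of small $c$.

*Cycles along a segment.* On the $i$th segment of $u$, $i\le N$, the function $F$ is affine. The slack of each defining function or inequality is therefore affine in $t$ and nonnegative. It either vanishes identically or is at least a positive multiple of $\min\{t-t_{i-1},t_i-t\}$. Thus the polyhedral function

$$G_i(\xi)=F'(u(t);\xi)-w^i\cdot\xi\ge0$$

does not depend on $t\in(t_{i-1},t_i)$. Moreover, there is an integer $B\ge1$, independent of $c$, such that

$$F(u(t)+c\xi)=F(u(t))+c\,w^i\cdot\xi+c\,G_i(\xi)\tag{21}$$

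whenever $|\xi|\le R+1$ and $t_{i-1}+Bc\le t\le t_i-Bc$. For $i=N+1$, the same formula holds for all $t\ge t_N$ when $c$ is small.

Let $P_i$ be the proximal mapping of $G_i$ with unit step. Put $n_i=\lfloor t_i/c\rfloor$, $\sigma_i=\{t_i/c\}$, and $n_{N+1}=\infty$. From (1) and (21),

$$\xi^k=P_i(\xi^{k-1})\qquad\text{for }n_{i-1}+B<k\le n_i-B.$$

There are only finitely many distinct sets $\partial G_i(\xi)$. Hence the subgradients of $G_i$ at nonminimizers are bounded away from zero. Since $0$ minimizes $G_i$, (6) provides an integer $J$, independent of $c$, such that this iteration is stationary after $J$ steps. For small $c$, each of these ranges of $k$ contains at least $J$ indices. Its total effect is then the fixed mapping $P_i^J$.

*Cycles near a corner.* Near $p^i$, we have $F(y)=F(p^i)+F'(p^i;y-p^i)$. Let $Q_i$ be the proximal mapping of $F'(p^i;\cdot)$ with unit step. For $k\ge1$ and $|k-n_i|\le B$, the point $y^k$ is within $O(c)$ of $p^i$. On these cycles, for small $c$, the vectors $(y^k-p^i)/c$ therefore evolve by $Q_i$.

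For $i=0$, this and (20) show that $\xi^B$ does not depend on $c$. For $i=1,\dots,N$, we obtain

$$\xi^{n_i+B}=Q_i^{2B}\Big(P_i^J(\xi^{n_{i-1}+B})+(B+\sigma_i)w^i\Big)+(B-\sigma_i)w^{i+1}.$$

Finally, $\bar y(r)=y^*+cP_{N+1}^J(\xi^{n_N+B})$. The mappings $P_i$ and $Q_i$ are continuous, piecewise affine, and independent of $c$. Their composition depends on $c$ only through $\sigma_1,\dots,\sigma_N$, which proves (18).

*Rational data.* In this case $p^0$ is rational. So is each $w^i$, being the least-norm point of a rational polyhedron. By induction, each $t_i$ is rational, since it marks a change of the active set along a rational ray. The function

$$\psi(x)=2\Psi(\{t_1x/2\},\dots,\{t_Nx/2\})$$

is then piecewise affine, has some period $T>0$, and satisfies (19). It is continuous for large $x$ by Theorem 2.1, and hence everywhere.

If $\psi$ is constant, $\bar y$ is affine near $0$. Otherwise, choose $x,x'\in[0,T)$ with $\psi(x)\ne\psi(x')$. As $j\to\infty$,

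$$\Big|\bar y\Big(\frac1{x+jT}\Big)-\bar y\Big(\frac1{x'+jT}\Big)\Big|=\frac{|\psi(x)-\psi(x')|}{jT}+O(j^{-2}).$$

These increments belong to disjoint intervals of $r$ tending to $0$, and their sum diverges. ∎

## References

1. Hestenes, M. R., *Multiplier and Gradient Methods*, Journal of Optimization Theory and Applications, Vol. 4, pp. 303–320, 1969.
2. Powell, M. J. D., *A Method for Nonlinear Constraints in Minimization Problems*, Optimization, Edited by R. Fletcher, Academic Press, New York, 1969.
3. Rockafellar, R. T., *The Multiplier Method of Hestenes and Powell Applied to Convex Programming*, Journal of Optimization Theory and Applications, Vol. 12, pp. 555–562, 1973.
4. Rockafellar, R. T., *Augmented Lagrangians and Applications of the Proximal Point Algorithm in Convex Programming*, Mathematics of Operations Research, Vol. 1, pp. 97–116, 1976.
5. Cui, Y., Sun, D., and Toh, K. C., *On the Asymptotic Superlinear Convergence of the Augmented Lagrangian Method for Semidefinite Programming with Multiple Solutions*, arXiv:1610.00875, 2016.
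6. Andrews, R., Carpentier, J., and Taylor, A., *Augmented Lagrangian Methods for Infeasible Convex Optimization Problems and Diverging Proximal-Point Algorithms*, arXiv:2506.22428, 2025.
7. Kobayashi, Y., *Difference Approximation of Cauchy Problems for Quasi-Dissipative Operators and Generation of Nonlinear Semigroups*, Journal of the Mathematical Society of Japan, Vol. 27, pp. 640–665, 1975.
8. Nochetto, R. H., Savaré, G., and Verdi, C., *A Posteriori Error Estimates for Variable Time-Step Discretizations of Nonlinear Evolution Equations*, Communications on Pure and Applied Mathematics, Vol. 53, pp. 525–589, 2000.
9. Daniilidis, A., David, G., Durand-Cartagena, E., and Lemenant, A., *Rectifiability of Self-Contracted Curves in the Euclidean Space and Applications*, Journal of Geometric Analysis, Vol. 25, pp. 1211–1239, 2015.
10. Barrett, D. G. T., and Dherin, B., *Implicit Gradient Regularization*, International Conference on Learning Representations, 2021.
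11. Güler, O., *On the Convergence of the Proximal Point Algorithm for Convex Minimization*, SIAM Journal on Control and Optimization, Vol. 29, pp. 403–419, 1991.
12. Gupta, C., Balakrishnan, S., and Ramdas, A., *Path Length Bounds for Gradient Descent and Flow*, Journal of Machine Learning Research, Vol. 22, 2021.
13. Taylor, A. B., Hendrickx, J. M., and Glineur, F., *Smooth Strongly Convex Interpolation and Exact Worst-Case Performance of First-Order Methods*, Mathematical Programming, Vol. 161, pp. 307–345, 2017.
14. Brézis, H., *Opérateurs Maximaux Monotones et Semi-Groupes de Contractions dans les Espaces de Hilbert*, North-Holland, Amsterdam, 1973.
15. Bruck, R. E., *Asymptotic Convergence of Nonlinear Contraction Semigroups in Hilbert Space*, Journal of Functional Analysis, Vol. 18, pp. 15–26, 1975.
16. Rockafellar, R. T., *Convex Analysis*, Princeton University Press, Princeton, New Jersey, 1970.
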